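\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\parskip\medskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kol}{\mathrm{K}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Particle filters that stay accurate forever: sequential quasi-Monte Carlo, outliers, and the exact exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle filter is called \emph{safe} if its largest error over an infinite run vanishes as the number $N$ of particles grows. Standard particle filters are not safe. Sequential quasi-Monte Carlo (SQMC) was recently shown to be safe on a one-dimensional toy problem, which left open what happens for nonlinear or multivariate models. We answer this question for smooth state-space models on $\R^d$ with additive Gaussian state noise. First, SQMC is not safe in general. On the dynamic logistic model, for every $N$, its Kolmogorov error almost surely comes arbitrarily close to $1$. The same holds for every unbiased bootstrap filter, however its particles are coupled. Second, under a detectability condition, SQMC is safe when the likelihood of remote states is at most $\theta<1$ times the predictive likelihood, and no $\theta>1$ suffices. Third, clipping the noise and discarding negligible weights makes SQMC safe under detectability alone. In both positive results the error is at most $N^{-1/(d+1)+o(1)}$ at all times, whatever the randomization. With scrambled nets, errors of order $N^{-1/(d+1)}$ occur infinitely often on every nondegenerate model of the class, so the exponent is exact.
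\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Particle filters} \cite{GSS93,DM04} approximate the posterior law $\pi_t$ of a hidden state by a weighted sample $\pi_t^N$ of size $N$, which is updated whenever an observation arrives. They are a basic tool for inference in latent dynamical models, for robot localization, and for belief tracking in partially observed decision problems. Many of these uses are online, with no horizon fixed in advance.

The classical long-run guarantees bound $\sup_t\E|\pi_t^N(\varphi)-\pi_t(\varphi)|$ \cite{DMG01,Whi13}. They say that the filter is probably accurate at any given time. An agent that acts on every estimate needs the supremum to be taken along the run. With $\|\cdot\|_\Kol$ the Kolmogorov distance, we call a filter \emph{safe} if
\begin{equation}\label{eq:safe}
 \lim_{N\to\infty}\ \sup_{t\ge0}\|\pi_t^N-\pi_t\|_\Kol=0\qquad\text{almost surely.}
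\end{equation}
This question was raised by Gerber \cite{Ger25}. He showed that standard particle filters make errors of constant size infinitely often, whatever $N$ is. He also proved \eqref{eq:safe} for \emph{sequential quasi-Monte Carlo} (SQMC; \cite{GC15}) on a one-dimensional toy problem. SQMC sorts the particles along a Hilbert curve and drives them with a low-discrepancy point set, at a cost of $O(N\log N)$ per step.

\paragraph{Motivation and our contributions.}
To our knowledge, that toy problem is the only filtering problem for which SQMC is known to be safe. Gerber and Chopin \cite{GC15} prove consistency and an $o(1/N)$ mean squared error at a fixed time, and they leave deterministic error bounds to future work. The later rates of \cite{LWDL22}, for a specially designed point set, and of \cite{DDPZ26}, for Metropolis--Hastings chains, also concern a fixed horizon. Worst-case bounds for the unweighted, one-dimensional precursor of SQMC appear in \cite{LLT08}. Quantization filters \cite{PP05} have deterministic bounds too, but they work on precomputed grids.

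One might expect SQMC to be safe whenever the exact filter forgets its past, since low discrepancy rules out an atypical cloud of particles. We show that this is \emph{false}. Low discrepancy does not constrain a single particle, and a single remote particle can take over the population. This happens in the dynamic logistic model, for almost every data sequence generated by the model.

We then give two positive results, in any dimension and on an unbounded state space. SQMC is safe if \emph{remote states explain the data less well than the filter does}, and the constant in this condition cannot be raised. A \emph{trimmed} version of SQMC, with the same cost, needs no such condition. It covers the logistic model, and all detectable linear Gaussian models with nondegenerate noise and bounded data. Both results are deterministic bounds of order $N^{-1/(d+1)+o(1)}$, and we prove a \emph{matching lower bound} model by model.

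Section~\ref{sec:background} defines the models and the algorithm. Section~\ref{sec:upper} states the positive results, which are proved in Appendix~\ref{a:upper}. Section~\ref{sec:lower} states the counterexample and the lower bound, which are proved in Appendix~\ref{a:lower}. Section~\ref{sec:applications} gives applications, and Section~\ref{sec:discussion} lists limitations.

\section{Background}\label{sec:background}

{\bf Notation.} We write $|x|$ for the maximum norm on $\R^d$ and use it to measure diameters. The norm $\|\varphi\|_{C^k}$ is the largest supremum norm of a partial derivative of order $0,\dots,k$. A \emph{box} is a product of intervals of any kind. For a signed measure $\nu$, let $\|\nu\|_\Kol=\sup_{a\in\R^d}|\nu((-\infty,a])|$, so that $|\nu(S)|\le2^d\|\nu\|_\Kol$ for every box $S$. The standard normal distribution function is $\Phi$. Scalar maps act on vectors coordinatewise.

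{\bf State-space models.} The hidden chain is
\[
 X_0=Z_0,\qquad X_{t+1}=f_t(X_t)+Z_{t+1},\qquad Z_t\ \text{i.i.d. }\mathcal N(0,I_d).
\]
A fixed invertible noise covariance reduces to $I_d$ after a linear change of coordinates. Let $M_t\varphi(x)=\E\varphi(f_t(x)+Z_0)$. The observations are fixed, and $G_t(x)$ is the likelihood of the $t$-th one, up to a constant factor. The predictors $\eta_t$, the predictive likelihoods $\lambda_t$ and the filters $\pi_t$ are given by
\[
 \eta_0=\mathcal N(0,I_d),\qquad \lambda_t=\eta_t(G_t),\qquad \pi_t(\varphi)=\eta_t(G_t\varphi)/\lambda_t,\qquad \eta_{t+1}=\pi_tM_t.
\]

{\bf Nets.} Let $N=2^m$. A \emph{$(\tau,m,D)$-net} is a family of $N$ points in $[0,1)^D$ with exactly $2^\tau$ points in every dyadic box of volume $2^{\tau-m}$. Sobol' points form such nets with $\tau$ independent of $m$, and we keep $\tau$ fixed. The number of points in any box $S\subset[0,1)^D$ differs from $N\,\mathrm{Vol}(S)$ by at most $C_{\tau,D}(m+1)^{D-1}$ \cite[Chapter 4]{Nie92}.

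\emph{Scrambling} flips each binary digit of each coordinate according to a fair coin, with one independent coin for each coordinate and each string of preceding digits. Almost surely the result is again a net, with no zero coordinate. Each scrambled point is uniform. The average of $F\in L^2$ over the scrambled points has variance at most $2^\tau3^D\|F\|_2^2/N$ \cite{Owe98}.

{\bf Hilbert ordering.} The Hilbert curve $H:[0,1]\to[0,1]^d$ satisfies $|H(a)-H(a')|\le2\sqrt{d+3}\,|a-a'|^{1/d}$ \cite{HO16}, and it has a measurable right inverse $\iota$ \cite{GCW19}. For $d=1$ both maps are the identity. The \emph{key} of $x\in\R^d$ is $\iota(\psi(x))$, where $\psi$ is either the logistic distribution function, as in \cite{GC15}, or the Cauchy one.

{\bf SQMC.} At each time $t$, take a $(\tau,m,d+1)$-net $(U_t^i,V_t^i)\in(0,1)\times(0,1)^d$, $1\le i\le N$, and put $Z_t^i=\Phi^{-1}(V_t^i)$. Start from $X_0^i=Z_0^i$. Given the particles at time $t$, set
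\begin{equation}\label{eq:weights}
 \eta_t^N=\frac1N\sum_{i=1}^N\delta_{X_t^i},\qquad \lambda_t^N=\eta_t^N(G_t),\qquad \pi_t^N(\varphi)=\eta_t^N(G_t\varphi)/\lambda_t^N.
\end{equation}
Sort the particles by key. Let $\xi_t:[0,1)\to\R^d$ be the step function that visits them in this order, on consecutive half-open intervals whose lengths are their weights in $\pi_t^N$. Then
\[
 X_{t+1}^i=f_t\big(\xi_t(U_{t+1}^i)\big)+Z_{t+1}^i.
\]
We say that SQMC is \emph{scrambled} when its nets are independent scramblings of a fixed net.

\section{Deterministic guarantees over an infinite horizon}\label{sec:upper}

Our first assumption is uniform regularity. There is $L\ge1$ such that, for all $t$,
\begin{equation}\label{A1}\tag{A1}
\begin{gathered}
 0<G_t\le1,\qquad G_t(0)\ge1/L,\qquad |f_t(0)|\le L,\\
 \text{the derivatives of $f_t,G_t$ of orders $1,\dots,d+1$ are continuous and bounded by $L$.}
\end{gathered}
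\end{equation}
The second is a nonlinear form of detectability: large states are either pulled back by the dynamics or penalized by the data. There are a norm $\|\cdot\|$ on $\R^d$ and $\rho\in(0,1)$ such that, for all $t$ and $x$,
\begin{equation}\label{A2}\tag{A2}
 \|f_t(x)\|\le\rho\|x\|+L+L\sqrt{\log(1/G_t(x))}.
\end{equation}
The maps $f_t$ need not be contractions, and the filters may be multimodal.

\emph{Trimmed SQMC} differs from SQMC in two ways. Each coordinate of $Z_t^i$ is clipped to $[-s_N,s_N]$, where $s_N=\sqrt{2\log N}$. In \eqref{eq:weights}, $G_t$ is replaced by $G_t\one\{G_t\ge1/N\}$.

Throughout, constants depend only on $d$, $\tau$ and the quantities named in the assumptions in force. They never depend on $t$ or $N$. We write $\ell_N$ for a factor of the form $(\log N)^C$ if $\psi$ is the Cauchy map or $d=1$, and of the form $\exp(C\sqrt{\log N})$ otherwise. In all cases $\ell_N=N^{o(1)}$.

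\begin{theorem}[Safety of trimmed SQMC]\label{thm:trim}
Assume \eqref{A1} and \eqref{A2}. There is $N_0$ such that, for all $N=2^m\ge N_0$ and every sequence of nets, trimmed SQMC is well defined and
\begin{equation}\label{eq:main}
 \sup_{t\ge0}\|\pi_t^N-\pi_t\|_\Kol\le\ell_NN^{-1/(d+1)}.
\end{equation}
Moreover, for every $\varphi$ with $\|\varphi\|_{C^{d+1}}\le1$,
\begin{equation}\label{eq:smooth}
 \sup_{t\ge0}\Big(|\pi_t^N(\varphi)-\pi_t(\varphi)|+\Big|\frac{\lambda_t^N}{\lambda_t}-1\Big|\Big)\le\ell_NN^{-1/d}.
\end{equation}
\end{theorem}

For the original algorithm we need remote particles to lose weight.

\begin{theorem}[Safety of SQMC]\label{thm:plain}
Assume \eqref{A1} and \eqref{A2}. Assume also that there are $\theta\in(0,1)$ and $R<\infty$ with
\begin{equation}\label{A3}\tag{A3}
 G_t(x)\le\theta\lambda_t\qquad\text{for all $t$ and all $\|x\|>R$.}
\end{equation}
Then the conclusions of Theorem~\ref{thm:trim} hold for SQMC without trimming.
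\end{theorem}

Both theorems hold for arbitrary nets, so they apply to every realization of the scrambled algorithm and give \eqref{eq:safe}. They also give the deterministic bounds asked for in \cite{GC15}, for this class of models. Lemma~\ref{lm:moments} shows that $\inf_t\lambda_t>0$. Hence \eqref{A3} holds as soon as $\sup_tG_t(x)\to0$ when $|x|\to\infty$.

The exponent comes from the following balance. Cut the sorted particles into $n$ groups of equal weight. A typical group has diameter about $n^{-1/d}$. It receives $N/n$ noise vectors, which come from a net and so have discrepancy about $n/N$. The two errors are equal when $n=N^{d/(d+1)}$. The rest of the proof shows that the particles stay where the sorting is effective, and that these one-step errors do not accumulate.

\section{Two obstructions: outliers and rounding}\label{sec:lower}

\paragraph{A single outlier can take over.}
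Consider any random system of $N$ particles adapted to a filtration $(\Fcal_t)$, with $\eta_t^N$ and $\pi_t^N$ defined by \eqref{eq:weights}. We call it an \emph{unbiased bootstrap filter} if
\begin{equation}\label{eq:unbiased}
 \E[\eta_{t+1}^N(\varphi)\mid\Fcal_t]=\pi_t^N(M_t\varphi)\qquad\text{for all bounded measurable }\varphi.
\end{equation}
The dependence between the particles is unrestricted. Examples are untrimmed scrambled SQMC, and the usual bootstrap filter with any unbiased resampling scheme.

Let $d=1$ and $f_t(x)=\rho x$ with $0<\rho<1$. Let $\sigma:\R\to(0,1)$ be strictly increasing, with two bounded continuous derivatives. Given binary observations $y_t$, put $G_t=\sigma$ if $y_t=1$ and $G_t=1-\sigma$ if $y_t=0$. This \emph{binary model} includes the dynamic logistic and probit models. It satisfies \eqref{A1} and \eqref{A2} with constants independent of the observations.

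\begin{theorem}[Unbiased bootstrap filters are unsafe]\label{thm:unsafe}
In the binary model, suppose that $(y_t)$ contains arbitrarily long runs of ones, as is almost surely the case for data generated by the model. Then, for every $N\ge1$ and every unbiased bootstrap filter,
\[
 \limsup_{t\to\infty}\|\pi_t^N-\pi_t\|_\Kol=1\qquad\text{almost surely.}
\]
\end{theorem}

On this model, trimming therefore lowers the worst error of scrambled SQMC from $1$ to at most $N^{-1/2}(\log N)^C$. The theorem also shows that the threshold in \eqref{A3} cannot be raised. For $\sigma=\frac12+\varepsilon\tanh$ we have $G_t\le\frac{1+2\varepsilon}{1-2\varepsilon}\lambda_t$ everywhere, so Theorem~\ref{thm:plain} is false for every $\theta>1$.

\paragraph{Rounding errors can align.}
For the lower bound, the next state has to depend on the current one. We call the model \emph{nondegenerate} if there are a closed cube $B$ with nonempty interior, indices $j,j'$ and $c_0>0$ such that
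\begin{equation}\label{A4}\tag{A4}
 G_t\ge c_0\quad\text{and}\quad|\partial_jf_{t,j'}|\ge c_0\qquad\text{on $B$, for all $t$.}
\end{equation}
This holds, for instance, if $f_t=f$ is not constant and $\inf_tG_t$ is locally bounded away from zero.

\begin{theorem}[The exponent is exact]\label{thm:lower}
In the setting of Theorem~\ref{thm:trim} or Theorem~\ref{thm:plain}, assume \eqref{A4} and let the algorithm be scrambled. There are $c>0$ and $N_0$ such that, for all $N=2^m\ge N_0$ and every underlying net, almost surely
\[
 cN^{-1/(d+1)}\le\limsup_{t\to\infty}\|\pi_t^N-\pi_t\|_\Kol\le\sup_{t\ge0}\|\pi_t^N-\pi_t\|_\Kol\le\ell_NN^{-1/(d+1)}.
\]
\end{theorem}

The proof uses the same $n$ groups as the upper bound. Each group sends an integer number of children into a given box. We find a box for which a constant fraction of the groups have an expected count far from an integer. The counts are conditionally independent, so from time to time they all round in the same direction.

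\section{Applications: tracking, control and parameter learning}\label{sec:applications}

\paragraph{Tracking.}
Let $f_t(x)=Ax$ and $G_t(x)=\exp(-\frac12\|Dx-y_t\|_2^2)$, with $(y_t)$ bounded. Then \eqref{A1} holds. The pair $(A,D)$ is detectable when some matrix $\Gamma$ makes the spectral radius of $A-\Gamma D$ smaller than one. In a suitable norm, this gives
\[
 \|Ax\|\le\rho\|x\|+\|\Gamma y_t\|+\|\Gamma(Dx-y_t)\|
\]
with $\rho<1$, which implies \eqref{A2}. So trimmed SQMC is safe even when the dynamics are unstable and only partly observed.

If $D$ is injective, then $|x|\le C+C\sqrt{\log(1/G_t(x))}$. In that case \eqref{A2} and \eqref{A3} hold for every nonlinear drift allowed by \eqref{A1}, and the original SQMC is safe.

\paragraph{Belief tracking in closed loop.}
In a partially observed control problem, $f_t$ depends on an action that is chosen from the output of the filter. Theorem~\ref{thm:trim} is deterministic and uniform over all sequences $(f_t,G_t)$ that satisfy its assumptions with given constants. It therefore bounds the error in the belief along every such history, for every policy. It continues to hold if the observations are selected by an adversary who knows the nets.

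\paragraph{Parameter learning.}
Consider models indexed by a parameter $\vartheta$, with average log-likelihood $\mathcal L_T(\vartheta)=T^{-1}\sum_{t<T}\log\lambda_t(\vartheta)$. Define $\mathcal L_T^N$ in the same way from trimmed SQMC. Taking logarithms in \eqref{eq:smooth} gives the following.

\begin{corollary}
If \eqref{A1} and \eqref{A2} hold with the same constants and norm for all $\vartheta$, then for $N=2^m\ge N_0$,
\[
 \sup_{T\ge1}\sup_\vartheta|\mathcal L_T^N(\vartheta)-\mathcal L_T(\vartheta)|\le\ell_NN^{-1/d}.
\]
In particular, any maximizer of $\mathcal L_T^N$ maximizes $\mathcal L_T$ up to $2\ell_NN^{-1/d}$.
\end{corollary}

The number of particles needed thus depends neither on the length of the series nor on the size of the parameter set.

\section{Discussion}\label{sec:discussion}

Low discrepancy removes one source of rare failures from particle filtering, and trimming removes a second. For the models studied here these two changes are enough, and the worst error of the scrambled algorithm has exponent $1/(d+1)$.

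Our results have several limits. We assume additive nondegenerate Gaussian noise, and \eqref{A1} excludes unbounded data in Gaussian observation models. The negative results concern infinite runs, and the waiting times given by their proofs are very long. Theorem~\ref{thm:unsafe} does not cover filters that use importance-weighted proposals. Theorem~\ref{thm:lower} is a statement about scrambled SQMC, and other algorithms may do better. Finally, we have not treated the boundary case $\theta=1$ in \eqref{A3}, nor shown that the exponent $1/d$ in \eqref{eq:smooth} is optimal.

\appendix

\section{Technical appendix to the deterministic guarantees}\label{a:upper}

We assume \eqref{A1} and \eqref{A2} throughout. The constants $c,C$ and the factor $\ell_N$ may change between occurrences. By \eqref{A1}, the $f_t$ are uniformly Lipschitz and uniformly bounded on bounded sets. The density of $M_t(x,\cdot)$ at $x'$ is at most $1$, and it is bounded below, uniformly in $t$, when $x$ and $x'$ range over a bounded set.

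\subsection{Stability of the exact filter}

The results of this subsection are close in spirit to the weighted-norm stability theory of \cite{Whi13}, and the contraction of a tuned norm follows the pattern of \cite{HM11}. We give direct proofs because we need polynomial weights and also the constant weight. Write $W_\beta(x)=(1+\|x\|)^\beta$ and $\rho_1=(1+\rho)/2$.

\begin{lemma}\label{lm:moments}
\begin{itemize}
\item[(i)] For each $\beta\ge1$ there is a ball $B_\beta$ outside which $G_tM_tW_\beta\le\rho_1^\beta W_\beta$ for all $t$.
\item[(ii)] For each $\beta\ge0$, both $\eta_t(W_\beta)$ and $\pi_t(W_\beta)$ are bounded uniformly in $t$. The densities of the $\eta_t$ are at most $1$ and are uniformly bounded below on bounded sets. Finally, $\lambda_t\ge c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $g^{1/\beta}\sqrt{\log(1/g)}$ is bounded on $(0,1]$. Minkowski's inequality and \eqref{A2} therefore give
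\[
 (G_tM_tW_\beta)^{1/\beta}(x)\le G_t(x)^{1/\beta}\big(\|f_t(x)\|+C_\beta\big)\le\rho\|x\|+C_\beta'.
\]
For large $\|x\|$ this is at most $\rho_1(1+\|x\|)$.

(ii) Let $\gamma_t(\varphi)=\E[\varphi(X_t)\prod_{p<t}G_p(X_p)]$, so that $\eta_t=\gamma_t/\gamma_t(1)$. By \eqref{A1}, $G_t\ge1/(2L)$ on a fixed cube $B_*$ around $0$. Hence
\[
 \kappa:=\inf_t\inf_{x\in B_*}G_t(x)M_t(x,B_*)>0.
\]
Take any $\beta\ge1$ with $\rho_1^\beta\le\kappa/2$. Split $\gamma_t(W_\beta)$ according to the last time $p<t$, if there is one, at which $X_p\in B_\beta$. Since $M_pW_\beta$ is bounded on $B_\beta$, part (i) gives
\[
 \gamma_t(W_\beta)\le(\kappa/2)^t\eta_0(W_\beta)+C_\beta\sum_{p<t}(\kappa/2)^{t-1-p}\gamma_p(G_p\one_{B_\beta}).
\]
Restricting to paths that stay in $B_*$, from time $0$ or from time $p+1$, gives
\[
 \gamma_t(1)\ge\eta_0(B_*)\kappa^t,\qquad \gamma_t(1)\ge c_\beta\kappa^{t-1-p}\gamma_p(G_p\one_{B_\beta}).
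\]
Dividing term by term, $\eta_t(W_\beta)\le C_\beta$. This holds for all large $\beta$, hence for all $\beta$.

The measure $\eta_t$ is the law of $Y+Z$, with $Z$ standard normal and independent of $Y$. By Jensen's inequality, $\E\|Y\|\le\E\|Y+Z\|\le C$. So $Y$ lies in a fixed ball with probability at least $1/2$, and the density bounds follow. Then $\lambda_t\ge\eta_t(B_*)/(2L)\ge c$, and $\pi_t\le\eta_t/c$.
\end{proof}

Define $K_t\varphi=\lambda_t^{-1}G_tM_t\varphi$, so that $\eta_tK_t=\eta_{t+1}$. We now fix $W=W_\beta$, a number $\theta\in(0,1)$ and a ball $B_W$ such that
\begin{equation}\label{eq:drift}
 K_tW\le\theta W\quad\text{outside $B_W$, for all $t$.}
\end{equation}
For Theorem~\ref{thm:trim}, Lemma~\ref{lm:moments} gives this with $\theta=1/2$ and a large $\beta$. For Theorem~\ref{thm:plain} we take $\beta=0$, and \eqref{eq:drift} is \eqref{A3}. Put $\|\varphi\|_W=\sup|\varphi|/W$. Let $\|\varphi\|_*$ be the largest $W$-norm of a partial derivative of $\varphi$ of order $0,\dots,d+1$.

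\begin{proposition}[Forgetting]\label{p:forget}
There is $\alpha\in(\theta,1)$ with the following property. If $\eta_t(\varphi_t)=0$ and $\varphi_p=K_p\varphi_{p+1}$ for $p<t$, then
\[
 \|\varphi_p\|_*\le C\alpha^{t-p}\|\varphi_t\|_W\qquad\text{for all }p<t.
\]
\end{proposition}

\begin{proof}
We have $\eta_p(\varphi_p)=0$ for all $p\le t$. Let $a_p=\eta_p(|\varphi_p|)$ and $b_p=\|\varphi_p\|_W$.

Choose a ball $B^{(1)}$ so large that $K_p(W\one_{\R^d\setminus B^{(1)}})\le\theta$ on $B_W$ for all $p$. The density of $\eta_{p+1}$ is bounded below on $B^{(1)}$, so $K_p(|\varphi_{p+1}|\one_{B^{(1)}})\le Aa_{p+1}$ for a constant $A>0$. Using these two bounds on $B_W$, and \eqref{eq:drift} outside it, we get
\begin{equation}\label{eq:b}
 b_p\le\theta b_{p+1}+Aa_{p+1}.
\end{equation}

Let $w=2A/(1-\theta)$. By Lemma~\ref{lm:moments}, there is a ball $B^{(2)}$ such that $\pi_p(B^{(2)})\ge1/2$ and $\eta_p(W\one_{\R^d\setminus B^{(2)}})\le1/(4w)$ for all $p$. Let $\kappa\in(0,1]$ be a lower bound for the transition densities on $B^{(2)}\times B^{(2)}$. The positive and negative parts $\varphi^\pm$ of $\varphi_{p+1}$ both have integral $a_{p+1}/2$ under $\eta_{p+1}$, whose density is at most $1$. So, for $x\in B^{(2)}$,
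\[
 M_p\varphi^\pm(x)\ge\kappa\,\eta_{p+1}(\varphi^\pm\one_{B^{(2)}})\ge\kappa\Big(\frac{a_{p+1}}2-\frac{b_{p+1}}{4w}\Big).
\]
Since $a_p=\pi_p(|M_p\varphi_{p+1}|)=a_{p+1}-2\pi_p\big(\min(M_p\varphi^+,M_p\varphi^-)\big)$, it follows that
\begin{equation}\label{eq:a}
 a_p\le\Big(1-\frac\kappa2\Big)a_{p+1}+\frac\kappa4\,\frac{b_{p+1}}w.
\end{equation}
Let $\alpha=\max\{1-\kappa/4,(1+\theta)/2\}$. By \eqref{eq:b} and \eqref{eq:a},
\[
 \max(a_p,b_p/w)\le\alpha\max(a_{p+1},b_{p+1}/w).
\]
As $a_t\le Cb_t$, we obtain $b_p\le C\alpha^{t-p}b_t$.

Finally, the derivatives of order at most $d+1$ of $y\mapsto\E\varphi(y+Z_0)$ are bounded by $C\|\varphi\|_WW(y)$, as one sees by differentiating the Gaussian density. Also $W\circ f_p\le CW$. The chain rule and \eqref{A1} give $\|K_p\varphi\|_*\le C\|\varphi\|_W$, so $\|\varphi_p\|_*\le Cb_{p+1}$.
\end{proof}

\subsection{Lemmas on a single step}

Let $\Dcal_k$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-k}$. For a step function $y:[0,1)\to\R^d$, define
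\[
 \omega_k(y)=2^{-k}\sum_{I\in\Dcal_k}\min\{1,\diam y(I)\}.
\]
We use the following form of the Koksma--Hlawka inequality. If $g$ is $C^d$ on a closed cube $Q$ of side $a$, $S\subset Q$ is a box and $\nu$ is a finite signed measure, then
\begin{equation}\label{eq:KH}
 |\nu(g\one_S)|\le(1+a)^d\|g\|_{C^d(Q)}\sup_{S'\text{ box}}|\nu(S')|.
\end{equation}
To see this, let $o$ be the lowest corner of $Q$. For $z\in Q$,
\[
 g(z)=\sum_{A\subset\{1,\dots,d\}}\int\partial_Ag(v_A,o_{A^c})\one\{v_A\le z_A\}\dd v_A,
\]
where $v_A$ ranges over the projection of $Q$ on the coordinates in $A$. Integrating over $S$ against $\nu$ gives \eqref{eq:KH}.

The second bound in the next lemma extends the one-dimensional stratification argument of \cite{LLT08}.

\begin{lemma}[One-step error]\label{lm:step}
Let $(U^i,V^i)$ be a $(\tau,m,d+1)$-net with $m>\tau$, and let $Z^i=\Phi^{-1}(V^i)$, clipped or not. For a step function $y$, put
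\[
 e(\varphi)=\frac1N\sum_i\varphi(y(U^i)+Z^i)-\int_0^1\E\varphi(y(u)+Z_0)\dd u.
\]
If $\|\varphi\|_{C^{d+1}}\le1$, $a\in\R^d$ and $0\le k\le m-\tau$, then
\begin{align}
 |e(\varphi)|&\le\frac{Cm^{2d}}N\Big(1+\sum_{l=0}^{m-\tau}2^l\omega_l(y)\Big),\label{eq:step1}\\
 |e(\varphi\one_{(-\infty,a]})|&\le C\Big(\frac{m^{2d}2^k}N+\omega_k(y)\Big).\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
We have $\Phi(-s_N)\le1/(2N)$. By the net property,
\begin{equation}\label{eq:clip}
 \#\{i:|\Phi^{-1}(V^i)|>s_N\}\le2^{\tau+1}d.
\end{equation}
Clipping thus changes either left side by at most $C/N$, and we may ignore it.

For $I\in\Dcal_l$ with $l\le m-\tau$, let
\[
 \nu_I=\frac1N\sum_{i:\,U^i\in I}\delta_{Z^i}-|I|\,\mathcal N(0,I_d).
\]
Exactly $N|I|$ indices have $U^i\in I$, and their $V^i$ form a $(\tau,m-l,d)$-net. Hence
\begin{equation}\label{eq:disc}
 |\nu_I(S)|\le Cm^{d-1}/N\qquad\text{for every box }S.
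\end{equation}
By \eqref{eq:clip}, the total variation of $\nu_I$ outside $[-s_N,s_N]^d$ is at most $C/N$. Applying \eqref{eq:KH} inside this cube, we get
\begin{equation}\label{eq:block}
 |\nu_I(g\one_S)|\le Cm^{2d}\|g\|_{C^d}/N\qquad\text{for every box }S\subset\R^d.
\end{equation}
Fix $y_I\in y(I)$, and put $g_I=\varphi(y_I+\cdot)$ and $\delta_I=\min\{1,\diam y(I)\}$.

To prove \eqref{eq:step1}, replace $y$ by $y_I$ on each $I\in\Dcal_{m-\tau}$. This changes $e(\varphi)$ by at most $C\omega_{m-\tau}(y)$. Write $\hat I$ for the dyadic parent of $I$. Since $\nu_I$ is additive in $I$, what remains is
\[
 \sum_{I\in\Dcal_{m-\tau}}\nu_I(g_I)=\nu_{[0,1)}(g_{[0,1)})+\sum_{l=1}^{m-\tau}\sum_{I\in\Dcal_l}\nu_I(g_I-g_{\hat I}).
\]
Now $\|g_I-g_{\hat I}\|_{C^d}\le C\delta_{\hat I}$, so \eqref{eq:block} gives \eqref{eq:step1}.

To prove \eqref{eq:step2}, it suffices to bound the contribution of each $I\in\Dcal_k$ by $C(|I|\delta_I+m^{2d}/N)$. This is immediate if $\delta_I=1$. Otherwise, for $u\in I$,
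\begin{multline*}
 \big|\varphi(y(u)+z)\one\{y(u)+z\le a\}-g_I(z)\one\{z\le a-y_I\}\big|\\
 \le d\delta_I+\sum_{j=1}^d\one\{|z_j-(a-y_I)_j|\le\delta_I\}.
\end{multline*}
Each slab on the right is a box of Gaussian measure at most $\delta_I$. We conclude by applying \eqref{eq:disc} to the slabs and \eqref{eq:block} to $g_I\one_{(-\infty,a-y_I]}$.
\end{proof}

The next lemma adapts the usual Hilbert-curve estimate \cite{GCW19,LWDL22} to $\R^d$. For $I\in\Dcal_k$, let $\zeta_I$ be the difference between the largest and the smallest key in $\xi_t(I)$. The keys are sorted, so $\sum_{I\in\Dcal_k}\zeta_I\le1$.

\begin{lemma}[Sorting]\label{lm:sort}
For each $r\ge1$ there is $\Lambda_r$, with $\Lambda_r\le\ell_N$ when $r\le C\sqrt{\log N}$, such that
\begin{equation}\label{eq:sort}
 \min\{1,\diam\xi_t(I)\}\le\Lambda_r\zeta_I^{1/d}\quad\text{whenever $\xi_t(I)$ meets $\{\|x\|\le r\}$.}
\end{equation}
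Consequently, at most $\Lambda_r^d$ such intervals in $\Dcal_k$ have $\diam\xi_t(I)>1$, and
\[
 \omega_k(f_t\circ\xi_t)\le C\big(\Lambda_r2^{-k/d}+\pi_t^N(\|x\|>r)\big).
\]
\end{lemma}

\begin{proof}
If $\|x\|\le r$, then for every $x'$,
\[
 \min\{1,|x-x'|\}\le|\psi(x)-\psi(x')|\sup_{|a|\le Cr+1}1/\psi'(a).
\]
The supremum is at most $Cr^2$ for the Cauchy map and at most $e^{Cr}$ for the logistic map. The H\"older property of $H$ now gives \eqref{eq:sort}, and the counting statement follows from $\sum\zeta_I\le1$. The intervals whose image misses the ball have total length at most $\pi_t^N(\|x\|>r)$. For the others, use Jensen's inequality in the form $2^{-k}\sum\zeta_I^{1/d}\le2^{-k/d}$. The last claim follows because $f_t$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:trim} and \ref{thm:plain}}

We propagate one-step errors through the filter, as in \cite{DMG01}. Truncation was used in \cite{OR05,HC08} to obtain time-uniform bounds in expectation. Here we must control the particles on every trajectory, including those on which resampling repeatedly selects particles of very small weight.

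Let $z_p=\lambda_p^N/\lambda_p$ and $z_*=(1+\alpha)/2$, so that $\theta<\alpha<z_*<1$. We prove by induction on $t$ that
\begin{equation}\label{eq:H}
 z_p\ge z_*\qquad\text{for all }p<t.
\end{equation}
For $t=0$ there is nothing to check. Assume \eqref{eq:H}. Then the algorithm is well defined up to $\eta_t^N$, and $\lambda_p^N\ge c$ for $p<t$.

\paragraph{Step 1: confinement.}
Let $r_N=C_0\sqrt{\log N}$ and $S_p=\{\|x\|>r_N\}\cup\{G_p<1/N\}$. By \eqref{A2} and the Lipschitz bound on $f_p$, we can choose $C_0$ so large that $[-s_N,s_N]^d\subset\{\|x\|\le r_N\}$ and
\begin{equation}\label{eq:inv}
 x\notin S_p,\quad|x'-x|\le1,\quad|z|\le s_N\quad\Longrightarrow\quad\|f_p(x')+z\|\le r_N.
\end{equation}
We claim that
\begin{equation}\label{eq:tail}
 \pi_p^N(S_p)\le\ell_N/N\qquad\text{for all }p<t.
\end{equation}
For the trimmed algorithm, \eqref{eq:inv} shows by induction that all particles lie in $\{\|x\|\le r_N\}$ and that $\pi_p^N(S_p)=0$. The values of $f_p\circ\xi_p$ lie in the same ball.

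For the untrimmed algorithm, let $q_p=\eta_p^N(\|x\|>r_N)$, and take $N$ so large that $r_N\ge R$. By \eqref{A3} and \eqref{eq:H},
\[
 \pi_p^N(S_p)\le(\theta/z_*)q_p+C/N.
\]
Each $I\in\Dcal_{m-\tau}$ contains exactly $N|I|=2^\tau$ of the $U_{p+1}^i$. We divide these intervals into three classes.
\begin{itemize}
\item Those with $\xi_p(I)\subset S_p$. They produce a fraction at most $\pi_p^N(S_p)$ of the children.
\item Those with $\xi_p(I)\not\subset S_p$ and $\diam\xi_p(I)>1$. There are at most $\ell_N$ of them, by Lemma~\ref{lm:sort}.
\item The others. By \eqref{eq:inv} and \eqref{eq:clip}, all but at most $C$ of their children, in total, have norm at most $r_N$.
\end{itemize}
Thus $q_{p+1}\le(\theta/z_*)q_p+\ell_N/N$. Since $q_0\le C/N$ and $\theta/z_*<1$, we get $q_p\le\ell_N/N$ for $p\le t$, and \eqref{eq:tail} follows.

\paragraph{Step 2: local errors.}
Let $e_0=\eta_0^N-\eta_0$ and $e_p=\eta_p^N-\pi_{p-1}^NM_{p-1}$ for $1\le p\le t$. These are the errors of Lemma~\ref{lm:step} with $y=0$ and $y=f_{p-1}\circ\xi_{p-1}$, respectively. By \eqref{eq:tail} and Lemma~\ref{lm:sort}, $\omega_k(y)\le\ell_N2^{-k/d}$ for $k\le m$. Taking $k=\lfloor md/(d+1)\rfloor$ in \eqref{eq:step2}, which is allowed for large $N$, gives
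\begin{equation}\label{eq:loc1}
 \sup_a|e_t(G_t\one_{(-\infty,a]})|\le\ell_NN^{-1/(d+1)}.
\end{equation}
We also have
\begin{equation}\label{eq:loc2}
 |e_p(\varphi)|\le\ell_NN^{-1/d}\|\varphi\|_*\qquad\text{for all }p\le t.
\end{equation}
In the untrimmed case $W=1$, and this follows directly from \eqref{eq:step1}.

In the trimmed case, the particles and the values of $y$ lie in a cube $\{|x|\le Cr_N\}$. Take a cutoff $0\le\chi\le1$ with $\|\chi\|_{C^{d+1}}\le C$, equal to $1$ for $|x|\le Cr_N+2s_N$ and to $0$ for $|x|\ge Cr_N+2s_N+1$. Then $\|\chi\varphi\|_{C^{d+1}}\le\ell_N\|\varphi\|_*$, so \eqref{eq:step1} handles $\chi\varphi$. The remainder vanishes at the particles, and the Cauchy--Schwarz inequality gives
\[
 |e_p((1-\chi)\varphi)|\le\|\varphi\|_W\sup_u\E\big[W(y(u)+Z_0)\one\{|Z_0|>2s_N\}\big]\le\ell_N\|\varphi\|_W/N.
\]
This proves \eqref{eq:loc2}.

\paragraph{Step 3: propagation.}
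Let $\|\varphi\|_\infty\le1$. Put $\varphi_t=\varphi-\eta_t(\varphi)$ and $\varphi_p=K_p\varphi_{p+1}$. The definition of $\pi_p^N$ gives, for $p<t$,
\[
 \eta_{p+1}^N(\varphi_{p+1})=e_{p+1}(\varphi_{p+1})+z_p^{-1}\eta_p^N(\varphi_p)+\Delta_p.
\]
Here $\Delta_p=0$ without trimming. With trimming, $|\Delta_p|\le\ell_N\|\varphi_{p+1}\|_W/N$, because $G_p$ is changed by at most $1/N$ and $M_pW\le\ell_N$ at the particles. Also $\eta_0^N(\varphi_0)=e_0(\varphi_0)$, and $e_t$ vanishes on constants. We iterate and use \eqref{eq:H}, \eqref{eq:loc2} and Proposition~\ref{p:forget}:
\begin{equation}\label{eq:prop}
 |\eta_t^N(\varphi)-\eta_t(\varphi)|\le|e_t(\varphi)|+\ell_NN^{-1/d}\sum_{j\ge0}(\alpha/z_*)^j\le|e_t(\varphi)|+\ell_NN^{-1/d}.
\end{equation}

Take $\varphi=G_t$. By \eqref{eq:loc2}, and because $|\lambda_t^N-\eta_t^N(G_t)|\le1/N$ and $\lambda_t\ge c$, we obtain $|z_t-1|\le\ell_NN^{-1/d}$. This bound was derived from \eqref{eq:H} alone, and its constants do not depend on $t$. For $N\ge N_0$ it implies $z_t\ge z_*$, which closes the induction.

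Finally, for $\|\varphi\|_\infty\le1$,
\[
 |\pi_t^N(\varphi)-\pi_t(\varphi)|\le C\big(|(\eta_t^N-\eta_t)(G_t\varphi)|+|z_t-1|+1/N\big).
\]
Apply \eqref{eq:prop} to $G_t\varphi$. For $\varphi=\one_{(-\infty,a]}$, \eqref{eq:loc1} yields \eqref{eq:main}. For smooth $\varphi$, \eqref{eq:loc2} yields \eqref{eq:smooth}. \qed

\section{Technical appendix to the obstructions}\label{a:lower}

Both proofs end with L\'evy's form of the Borel--Cantelli lemma: adapted events whose conditional probabilities are bounded below by a positive constant occur infinitely often, almost surely.

\subsection{Proof of Theorem~\ref{thm:unsafe}}

By Lemma~\ref{lm:moments}, the conditional probability of observing a one, given any past observations, is at least $c>0$. So data generated by the model almost surely contain arbitrarily long runs of ones. We now fix any sequence with this property.

Fix $\kappa\in(0,1/2)$. By Lemma~\ref{lm:moments} there is $r$ with $\pi_t([-r,r])\ge1-\kappa$ for all $t$. Call a time $t$ \emph{accurate} if $\|\pi_t^N-\pi_t\|_\Kol\le1-2\kappa$. At such a time,
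\begin{equation}\label{eq:twosides}
 \pi_t^N((-\infty,r])\ge\kappa,\qquad\pi_t^N([-r,\infty))\ge\kappa.
\end{equation}
Let $G=\sigma/\sup\sigma$. This multiple of $\sigma$ defines the same normalized weights. Write $M=M_t$ and $Q\varphi=M(G\varphi)$. The function $MG$ is increasing and smaller than $1$. By \eqref{eq:unbiased} and \eqref{eq:twosides}, at every accurate time $t$,
\begin{equation}\label{eq:loss}
 \E[\eta_{t+1}^N(G)\mid\Fcal_t]\le1-c_1,\qquad c_1:=\kappa(1-MG(r))>0.
\end{equation}
Choose $J$ with $(1-c_1)^J\le1/(4N)$. Since $\rho>0$ and $G(+\infty)=1$, dominated convergence gives $Q^J1(x)\to1$ as $x\to+\infty$. Choose $x_*$ such that $Q^J1\ge1/2$ on $[x_*,\infty)$.

Consider a time $t$ with $y_{t+1}=\dots=y_{t+J+1}=1$. Let $\mathcal A$ be the event that some particle at time $t+1$ lies in $[x_*,\infty)$. If $t$ is accurate, then \eqref{eq:unbiased} and \eqref{eq:twosides} give
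\[
 \P(\mathcal A\mid\Fcal_t)\ge\E\big[\eta_{t+1}^N([x_*,\infty))\mid\Fcal_t\big]\ge\kappa\,\Phi(-x_*-\rho r)=:c_2>0.
\]
The rightmost particle has weight at least $1/N$ in $\pi_{t+1}^N$, because $G$ is increasing.

Put $\Pi=\prod_{j=2}^{J+1}\eta_{t+j}^N(G)\le1$. Whenever $y_{p+1}=1$, \eqref{eq:unbiased} gives the familiar identity \cite{DM04}
\[
 \E[\eta_{p+1}^N(G)\,\pi_{p+1}^N(\varphi)\mid\Fcal_p]=\pi_p^N(Q\varphi).
\]
Iterating it, we find that on $\mathcal A$,
\[
 \E[\Pi\mid\Fcal_{t+1}]=\pi_{t+1}^N(Q^J1)\ge\frac1{2N}.
\]
On the other hand, successive conditioning with \eqref{eq:loss} gives
\[
 \E\big[\Pi\,\one\{t+1,\dots,t+J\text{ are all accurate}\}\mid\Fcal_{t+1}\big]\le(1-c_1)^J\le\frac1{4N}.
\]
Since $\Pi\le1$, on $\mathcal A$ one of these times is inaccurate with conditional probability at least $1/(4N)$.

Hence, whether or not $t$ is accurate, the window $\{t,\dots,t+J\}$ contains an inaccurate time with probability at least $c_2/(4N)$ given $\Fcal_t$. There are infinitely many disjoint windows of this kind. So $\limsup_t\|\pi_t^N-\pi_t\|_\Kol\ge1-2\kappa$ almost surely. Letting $\kappa\to0$ along a sequence completes the proof. \qed

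\subsection{Proof of Theorem~\ref{thm:lower}}

Only the first inequality remains to be proved. The value of $j'$ in \eqref{A4} plays no role, so we write the proof for $j'=1$. Let $\Fcal_t$ be generated by the scramblings up to time $t$. Put
\[
 k=\Big\lfloor\frac{md}{d+1}\Big\rfloor,\qquad n=2^k,\qquad b=N/n,\qquad h=n^{-1/d}.
\]
Then $1\le hb\le4$ and $N^{1/(d+1)}\le b\le2N^{1/(d+1)}$. We call the elements of $\Dcal_k$ \emph{blocks}. Let $B'$ be the cube with the same center as $B$ and half its side. Fix $t\ge1$. We use two constants $\varepsilon,\delta\in(0,1)$. The first is specified in Step 2, the second is then chosen small, and $N$ is taken large last.

\paragraph{Step 1: many blocks are small but spread out.}
By \eqref{A4} and Lemma~\ref{lm:moments}, $\pi_t(B')\ge c$. By \eqref{eq:main}, for large $N$ we have $\pi_t^N(B')\ge3c_1$ with a constant $c_1>0$. So $\xi_t(I)$ meets $B'$ for at least $3c_1n$ blocks. At most $c_1n$ blocks have $\zeta_I>1/(c_1n)$. By \eqref{eq:sort}, for large $N$ at least $2c_1n$ blocks satisfy
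\begin{equation}\label{eq:small}
 \xi_t(I)\subset B,\qquad\diam\xi_t(I)\le C_1h.
\end{equation}
Here $c_1$ and $C_1$ do not depend on $\varepsilon$ or $\delta$. Call a block \emph{good} if it satisfies \eqref{eq:small} and
\begin{equation}\label{eq:spread}
 \big|\{u\in I:f_{t,1}(\xi_t(u))\in T\}\big|\le\varepsilon|I|\quad\text{for every interval $T$ of length $\delta h$.}
\end{equation}
We claim that, with probability at least $1/2$ given $\Fcal_{t-1}$, there are at least $c_1n$ good blocks.

Partition $\R^d$ into grid cubes $Q$ of side $\delta h$, and let $\bar\eta=\E[\eta_t^N\mid\Fcal_{t-1}]$. Every Borel set $S$ satisfies $\bar\eta(S)\le\mathrm{Vol}(S)+C/N$, where the last term accounts for clipping. The variance bound for scrambled nets gives
\[
 \E\Big[\sum_Q\big(\eta_t^N(Q)-\bar\eta(Q)\big)^2\,\Big|\,\Fcal_{t-1}\Big]\le\frac CN\sum_Q\bar\eta(Q)=\frac CN.
\]
With conditional probability at least $1/2$, the sum is at most $2C/N$. Recall that $\pi_t^N\le C\eta_t^N$. On this event, by the Cauchy--Schwarz inequality, every union $S$ of at most $J$ grid cubes satisfies
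\begin{equation}\label{eq:union}
 \pi_t^N(S)\le C\big(J(\delta h)^d+\sqrt{J/N}+1/N\big).
\end{equation}

Suppose that a block $I$ satisfies \eqref{eq:small} but violates \eqref{eq:spread} for some $T$. Take two points $x,x'$ of $\xi_t(I)\cap f_{t,1}^{-1}(T)$ that lie in the same column of grid cubes parallel to the $j$-th axis. By \eqref{A4} and the Lipschitz bound, $c_0|x_j-x_j'|\le C\delta h$. So this set meets at most $C$ cubes in each column, and at most $C\delta^{1-d}$ cubes in all.

Let $n'$ be the number of such blocks. Together they place mass at least $\varepsilon n'/n$ on at most $J=Cn\delta^{1-d}$ cubes. Since $nh^d=1$, \eqref{eq:union} gives
\[
 \varepsilon n'/n\le C\big(\delta+\sqrt{\delta^{1-d}/b}+1/N\big).
\]
For $\delta$ small in terms of $\varepsilon$, and then $N$ large, this forces $n'\le c_1n$. The claim follows.

\paragraph{Step 2: a box with many non-integer expected counts.}
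Assume that there are at least $c_1n$ good blocks. Let $\Gcal$ be generated by $\Fcal_t$, by the coins that scramble the $V_{t+1}^i$, and by those that scramble the first $k$ digits of the $U_{t+1}^i$. Given $\Gcal$, the noise vectors are fixed, and so are the $b$ indices that belong to each block. Each $U_{t+1}^i$ is uniform on its block. Different blocks are independent, because their remaining digits use disjoint sets of coins.

Write $B=[a,a']\times B_\perp$, and let $S(v)=(a,v]\times B_\perp$ for $v\in[a,a']$. Define
\[
 Y_I(v)=\#\{i:U_{t+1}^i\in I,\ X_{t+1}^i\in S(v)\},\qquad\mu_I(v)=\E[Y_I(v)\mid\Gcal].
\]
The function $\mu_I$ is nondecreasing and right-continuous, with $\mu_I(a)=0$. Extend it by constants outside $[a,a']$. We show that every good block satisfies
\begin{equation}\label{eq:mu}
 \mu_I(a')\ge c_2b,\qquad\mu_I(v+\delta h)-\mu_I(v)\le1/8\quad\text{for all }v.
\end{equation}
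All noise vectors that matter here lie in a fixed bounded set, so clipping has no effect for large $N$.

For the first bound, fix $x_I\in\xi_t(I)$. The box $B'-f_t(x_I)$ has Gaussian measure at least $2c_2$, for a constant $c_2>0$. By \eqref{eq:disc}, it contains at least $2c_2b-Cm^{d-1}\ge c_2b$ of the noise vectors of the block. By \eqref{eq:small}, the corresponding children lie in the interior of $B$ for large $N$.

For the second bound, \eqref{eq:small} shows that an index can contribute to the increment only if the first coordinate of $Z_{t+1}^i$ lies in a certain interval of length $Ch$. The first coordinate of $V_{t+1}^i$ then lies in an interval of length at most $Ch\le4C/b$. By the net property, at most $C_2$ indices of the block qualify, where $C_2$ does not depend on $\varepsilon$ or $\delta$. By \eqref{eq:spread}, each contributes at most $\varepsilon$. We take $\varepsilon=1/(8C_2)$, which proves \eqref{eq:mu}.

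For an integer $l$ with $0\le l\le c_2b-1$, let $v_l=\inf\{v:\mu_I(v)\ge l+1/4\}$. By \eqref{eq:mu},
\[
 \mu_I(v_l+\delta h)\le\mu_I(v_l-\delta h)+1/4<l+1/2.
\]
So $[v_l,v_l+\delta h]\subset[a,a']$, and on this interval $\mu_I$ takes values in $[l+1/4,l+1/2)$. These intervals are disjoint. Hence the set of $v\in[a,a']$ with $\operatorname{dist}(\mu_I(v),\Z)\ge1/4$ has length at least $(c_2b-1)\delta h\ge c_2\delta/2$. Averaging over $v$, we find a value $v$ and a set $\mathcal I$ of at least $c_3n$ blocks such that
\[
 \operatorname{dist}(\mu_I(v),\Z)\ge1/4\qquad\text{for all }I\in\mathcal I.
\]

\paragraph{Step 3: the counts round in the same direction.}
We work given $\Gcal$ and drop $v$ from the notation. Let $I\in\mathcal I$. Since $Y_I\in\{0,\dots,b\}$, we have $\mu_I\le\lfloor\mu_I\rfloor+b\,\P(Y_I>\lfloor\mu_I\rfloor)$. Applying this also to $b-Y_I$, we get
\[
 \P(Y_I\ge\mu_I+1/4)\ge\frac1{4b},\qquad\P(Y_I\le\mu_I-1/4)\ge\frac1{4b}.
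\]
Let $w$ be $\sum_{I\in\mathcal I}\mu_I$ plus a median of $\sum_{I\notin\mathcal I}Y_I$. By independence, each of the events
\[
 N\eta_{t+1}^N(S)\ge w+c_3n/4,\qquad N\eta_{t+1}^N(S)\le w-c_3n/4
\]
has probability at least $p_N:=\frac12(4b)^{-n}$. Whatever the value of $\eta_{t+1}(S)$, one of the two implies
\begin{equation}\label{eq:dev}
 |\eta_{t+1}^N(S)-\eta_{t+1}(S)|\ge\frac{c_3}{4b}\ge\frac{c_3}8N^{-1/(d+1)}.
\end{equation}

\paragraph{Step 4: from the predictor to the filter.}
For $N\ge1/c_0$, trimming removes no weight in $B$. Since $S\subset B$,
\[
 \eta_{t+1}^N(S)=\lambda_{t+1}^N\,\pi_{t+1}^N(\one_S/G_{t+1}),\qquad\eta_{t+1}(S)=\lambda_{t+1}\,\pi_{t+1}(\one_S/G_{t+1}).
\]
We have $\|1/G_{t+1}\|_{C^d(B)}\le C$. By \eqref{eq:KH} and \eqref{eq:smooth},
\[
 |\eta_{t+1}^N(S)-\eta_{t+1}(S)|\le C\|\pi_{t+1}^N-\pi_{t+1}\|_\Kol+\ell_NN^{-1/d}.
\]
The last term is $o(N^{-1/(d+1)})$. Together with Step 1 and \eqref{eq:dev}, this shows that for $N\ge N_0$ and all $t\ge1$,
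\[
 \P\big(\|\pi_{t+1}^N-\pi_{t+1}\|_\Kol\ge cN^{-1/(d+1)}\mid\Fcal_{t-1}\big)\ge p_N/2.
\]
The right side is positive and does not depend on $t$. L\'evy's lemma, applied along odd $t$, completes the proof. \qed

\end{document}
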